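# On the Blocking of Parallel Real-Time Tasks with Randomly Addressed Spin Locks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spin locks are a standard way to protect data shared by parallel real-time tasks. Analyses that use only workload, longest path length and request counts add up the demands on all locks, so they give little credit for splitting one lock into many. We ask what replaces this sum when the lock addressed by each request is random and cannot be foreseen, while the graph, execution times, work-conserving scheduler and serving order remain adversarial. For a job running alone, we prove that the sum can be replaced by the *root of the sum of squares*, with constant one in expectation and an exponential tail. For every distribution and all maximum access lengths, a fixed task with FIFO locks and some very short accesses attains a quarter of this term. We also give upper bounds for federated task sets and for randomly shuffled requests. If the locks are drawn once and then shown to the adversary, a bound for *all* executions of a lone job holds with high probability. For equal maximum access lengths it costs a factor of order $\sqrt w$, where $w$ is the width of the graph, and this factor is necessary.

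## 1 Introduction

A real-time system must bound the time its tasks spend waiting for shared resources. On multi-cores, where a task is a graph of concurrent vertices, a vertex may wait for its own task as well as for other tasks.

Dinh et al. [2] analyzed such tasks with spin locks under federated scheduling [3]. Jiang, Guan, Du, Liu and Yi [1] sharpened the analysis by identifying which blocking can delay a job. Consider a task running alone on $m$ processors, with workload $\mathcal C$, longest path length $\mathcal L$ and total access time at most $Q_q$ on lock $\ell_q$. Their bound for unordered locks is

$$R\le \frac{\mathcal C+(m-1)\left(\mathcal L+\sum_q Q_q\right)}{m}. \tag{1}$$

The usual remedy for contention is to split a lock into many and spread the requests over them, as in a hash table with a lock per bucket. Bound (1) does not change under this operation. One might hope that random spreading turns the sum into $\max_q Q_q$, the demand on the busiest lock.

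We show that the answer lies between the sum and the maximum. Suppose each request draws its lock afresh from a fixed distribution, and compute $Q_q$ from the expected request counts. Then, for every graph, work-conserving scheduler and serving order,

$$\mathbb E R\le \frac{\mathcal C+(m-1)\left(\mathcal L+\sqrt{\sum_q Q_q^2}\right)}{m}. \tag{2}$$

The new term is optimal within a factor of four for every distribution and all maximum access lengths (Theorems 1 and 6). On sufficiently many processors, splitting a lock evenly $k$ ways therefore divides the worst expected delay by $\Theta(\sqrt k)$.

Theorems 2 and 3 add inter-task blocking and yield a processor partitioning with a prescribed deadline-miss probability. For a lone job, Theorem 4 treats exact request counts that are placed at random. Theorems 5 and 7 give the price of letting the adversary see the random placement in advance.

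## 2 Preliminary

### 2.1 Task Model

We use the model of [1]. Task $\tau_i$ has period $T_i$ and relative deadline $D_i\le T_i$, and release times are fixed in advance. Each job is a finite directed acyclic graph (DAG) with one head and one tail vertex. Its total execution time is at most $\mathcal C_i$, and the execution time along any path is at most $\mathcal L_i$. Both include resource accesses and exclude spinning. A vertex is *eligible* once its predecessors have finished. The graph and execution times may unfold at run time.

### 2.2 Resource and Lock Model

Each resource $\ell_q$ has a spin lock. Requests are not nested, and a vertex spins and holds a lock non-preemptively. A lock is never left free while a request waits for it. An access by $\tau_i$ to $\ell_q$ lasts between $0$ and $L_{i,q}>0$. Events at the same instant occur in some order.

**Definition 1 (Random Addressing).** Each job of $\tau_i$ issues at most $N_i$ requests. Whenever $\tau_i$ issues a request, the probability that it addresses $\ell_q$ is at most $p_{i,q}\le1$, conditionally on the entire execution so far, including the decision to issue it.

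| Notation | Description |
|---|---|
| $\Theta_i$ | resources with $p_{i,q}>0$, assumed nonempty |
| $\bar N_{i,q}=N_ip_{i,q}$ | bound on the expected number of requests for $\ell_q$ |
| $Q_{i,q}=\bar N_{i,q}L_{i,q}$ | demand of $\tau_i$ on $\ell_q$ |
| $L_q$, $L_{\max}$ | $\max_iL_{i,q}$ and $\max_qL_q$ |
| $x_+$ | $\max\{x,0\}$ |

### 2.3 Scheduling Model

Task $\tau_i$ runs on $m_i$ dedicated processors, out of $m$, under any work-conserving scheduler. Without locks, its response time is at most Graham's bound [4],

$$R_i^0=\frac{\mathcal C_i+(m_i-1)\mathcal L_i}{m_i}.$$

A job *runs alone* if it is the only job in the system. We then drop the task index and take its deadline to be infinite.

### 2.4 Remark

Definition 1 covers tables accessed with independent keys from a fixed, possibly skewed, distribution. It also covers sharded resources where each request picks a shard at random. The $p_{i,q}$ may sum to more than one, which allows partly predictable requests. A fixed hash function applied to predictably repeating keys does not in general satisfy the definition with small $p_{i,q}$.

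Everything except the choice of lock may be controlled by an adversary who sees the past. Our guarantees are probabilistic and do not replace (1) when requests are placed adversarially.

## 3 Discussion of Existing Techniques

First, the sum in (1) cannot be avoided using counts alone.

**Definition 2 (Comb).** Let $N=2n$ and $\delta>0$. The *spine* is a path $v_0,\dots,v_n$. For $1\le j\le n$, the *tooth* $u_j$ is another successor of $v_{j-1}$. The teeth and $v_n$ precede an empty tail, and $v_0$ is empty. A tooth consists of one access of full length. Each $v_j$ with $j\ge1$ executes for $\delta/N$ and then makes an access of length $\delta/N$. The scheduler starts $u_j$ as soon as $v_{j-1}$ finishes.

The comb has $\mathcal L\le L_{\max}+\delta$ and $\mathcal C\le nL_{\max}+\delta$. Its requests are issued in the order $u_1,v_1,u_2,v_2,\dots$. If $u_j$ and $v_j$ address the same lock for every $j$, the spine waits for every tooth. The response time is then at least half the sum in (1), however many locks and processors there are.

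Second, averaging request by request is not enough. For a lone job with random addressing and FIFO locks, a request finds at most $m-1$ others outstanding. Its expected wait is at most $(m-1)\max_qp_qL_q$, so the expected total blocking is at most $(m-1)\max_qQ_q$. In [1, Lemma 3], *delay blocking* is divided by $m$, so this argument handles it well. *Key path blocking* has weight close to one. For it, the argument gains nothing over the sum once $m$ exceeds the number of locks.

## 4 Preparation

Fix a job $J$ of $\tau_i$ with release time $r$ and absolute deadline $d$. Call $J$ *clean* if every job with deadline at most $r$ has finished by $r$. A job running alone is clean.

The *contenders* of $J$ are the jobs of other tasks that share a resource with $\tau_i$ and whose release-to-deadline windows meet $[r,d)$. At most $\eta_{i,j}=\lceil(D_i+D_j)/T_j\rceil$ of them belong to $\tau_j$. We put $\eta_{i,j}=0$ if the two tasks share no resource.

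**Definition 3 (Stall Time).** The stall time $Z$ is the length of the set of instants in $[r,d)$ at which at least one vertex of $J$ spins.

The first lemma is a form of the key path argument of [1].

**Lemma 1.** *If $J$ is clean, then $\min\{R(J),D_i\}\le R_i^0+Z$. If $J$ runs alone, then $R(J)\le R^0+(1-1/m)Z$.*

*Proof.* Build the key path backwards from the tail, always taking a predecessor that finishes last, with infinite finish times allowed. While $J$ is unfinished, the first unfinished vertex of this path is eligible. So at each such instant in $[r,d)$, a key path vertex executes, or some vertex of $J$ spins, or all $m_i$ processors execute $J$.

Let $x$ be the number of processors executing $J$, and let $\kappa$ and $\zeta$ indicate the first two events. Then $m_i\le x+(m_i-1)\kappa+m_i\zeta$, and integration gives the first claim. If $J$ runs alone, $\zeta=1$ implies that a vertex of $J$ holds a lock, so $x\ge1$. The coefficient of $\zeta$ can then be lowered to $m-1$. ∎

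We next remove the graph and the scheduler from the problem.

**Definition 4 (Replay).** Take a list of requests, some marked as *counted*, and a cap $K\in[L_{\max},\infty]$. The state is a clock $g$ and a number $e_q$ for each resource, all initially zero. A request for $\ell_q$ of length $l\le L_{\max}$ performs, in order,

$$\hat s\leftarrow\max\{g,e_q\};\qquad g\leftarrow\hat s\ \text{ if counted};\qquad e_q\leftarrow\min\{\hat s+l,\ g+K\}.$$

No coordinate ever decreases, and $e_q\le g+K$ throughout. The cap has no effect on counted requests.

**Lemma 2.** *List, in order of issue, the requests for resources in $\Theta_i$ that $J$ and its contenders issue before $d$. If $J$ is clean, then $Z$ is at most the final clock of the replay in each of these settings.*

*(a) Locks are FIFO, only $J$'s requests are counted, requests of $\tau_j$ have lengths $L_{j,q}$, and $K=mL_{\max}$.*

*(b) The serving order is arbitrary, all requests are counted, lengths are $L_q$, and $K=L_{\max}$.*

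*Proof.* Let $a_n\le s_n\le f_n$ be the issue, grant and completion times of the $n$th listed request, each moved to the nearest point of $[r,d]$. Let $l_n$ be its length in the replay. Since $J$ is clean, only listed requests hold these resources during $[r,d)$.

(a) Let $n^-$ be the previous listed request for the same resource. FIFO service gives

$$s_n\le\max\{a_n,f_{n^-}\},\qquad f_n\le s_n+l_n, \tag{3}$$

where $f_{n^-}$ is omitted if $n^-$ does not exist. Also $f_n\le a_n+K$, because at most $m-1$ requests are ahead in the queue.

Let $z(t)$ be the length of the part of $[r,t)$ covered by the intervals $[a_n,s_n)$ of counted requests. This function is nondecreasing and 1-Lipschitz. We show by induction that $g\ge z(s_j)$ for every counted request $j$ replayed so far, and that $e_q\ge z(f_j)$ for the latest replayed request $j$ for $\ell_q$.

All waiting before $a_n$ belongs to earlier requests, so $z(a_n)\le g$ before step $n$. By (3), $z(s_n)\le\hat s$ and $z(f_n)\le\hat s+l_n$. For an uncounted request we also use $z(f_n)\le z(a_n)+K\le g+K$. This completes the induction, and $Z\le z(d)\le g$ at the end.

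(b) For each resource, reassign the $j$th holding interval to the $j$th issued request. The $j$th grant does not precede the $j$th issue. The number of waiting requests at any instant is the number of issues minus the number of grants, so it is unchanged. The second inequality of (3) holds with $l_n=L_q$. The first holds because otherwise the lock would be free while a request waits. The induction in (a) now applies with every request counted. ∎

Given weights $p_q\ge0$ and a parameter $\theta>0$, define the potential

$$\Phi=\min_{t\ge g}\Big\{t+\frac1{2\theta}\sum_qp_q(e_q-t)_+^2\Big\}. \tag{4}$$

Initially $\Phi=0$, and always $g\le\Phi\le\max\{g,\max_qe_q\}$. A step never decreases $\Phi$, since $\Phi$ is monotone in the state. It increases $\Phi$ by at most $K$: if $t$ was a minimizer, then $t+K$ is feasible afterwards and no squared term is larger than before.

The next lemma is the core of the analysis. In both parts, the step does nothing with the remaining probability.

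**Lemma 3.** *(a) If a counted request addresses $\ell_q$ with probability $\pi_q\le p_q$, and then has length $l_q$, then from any state*

$$\mathbb E\,\Delta\Phi\le\frac\theta2+\frac1{2\theta}\sum_qp_q^2l_q^2.$$

*(b) If an uncounted request addresses $\ell_q$ with probability at most $p'_q\le1$, and then has length $l_q$, then from any state*

$$\mathbb E\,\Delta\Phi\le\max_qp'_ql_q+\frac1{2\theta}\sum_qp_qp'_q(1-p'_q)l_q^2.$$

*Proof.* Let $t$ attain (4), and put $y_q=(e_q-t)_+$.

(a) If $\ell_q$ is addressed, evaluate the new potential at $t'=t+y_q\ge\hat s$. The new value of $(e_q-t')_+$ is at most $l_q$. For $u\ne q$, we have $(e_u-t')_+=(y_u-y_q)_+$. Hence

$$\Delta\Phi\le y_q+\frac1{2\theta}\Big(p_ql_q^2-\sum_up_uA_{uq}\Big),\qquad A_{uq}=y_u^2-(y_u-y_q)_+^2\ge0.$$

These coefficients satisfy

$$A_{uq}+A_{qu}=y_u^2+y_q^2-(y_u-y_q)^2=2y_uy_q. \tag{5}$$

With $h=\sum_q\pi_qy_q$, it follows that $\sum_{q,u}\pi_qp_uA_{uq}\ge\sum_{q,u}\pi_q\pi_uA_{uq}=h^2$. Therefore

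$$\mathbb E\,\Delta\Phi\le h-\frac{h^2}{2\theta}+\frac1{2\theta}\sum_qp_q^2l_q^2,$$

and $h-h^2/(2\theta)\le\theta/2$.

(b) Put $a=\max_qp'_ql_q$ and evaluate at $t'=t+a$. Let $\xi_q=l_q$ if $\ell_q$ is addressed, and $\xi_q=0$ otherwise. The new value of $(e_q-t')_+^2$ is at most $(y_q+\xi_q-a)_+^2$. The mean of this expression increases with the probability of addressing $\ell_q$, so we may take that probability to be $p'_q$. The mean is then at most

$$\mathbb E(y_q+\xi_q-p'_ql_q)^2=y_q^2+p'_q(1-p'_q)l_q^2.$$

Multiplying by $p_q/(2\theta)$ and summing proves the claim. ∎

The last tool is a standard Bernstein-type estimate (see [15]). For $0<\varepsilon<1$, let

$$\beta_\varepsilon(\mu,K)=\mu+\sqrt{2K\mu\ln(1/\varepsilon)}+\tfrac K3\ln(1/\varepsilon).$$

**Lemma 4.** *Let $X$ be a finite sum of adapted increments in $[0,K]$ whose conditional means always sum to at most $\mu>0$. Then $\mathbb EX\le\mu$ and $\Pr[X\ge\beta_\varepsilon(\mu,K)]\le\varepsilon$.*

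*Proof.* The first claim is immediate. By convexity, an increment with conditional mean $\mu_n$ has conditional moment generating function at most $\exp(\mu_n(e^{\gamma K}-1)/K)$. The resulting supermartingale gives, for $0<\gamma<3/K$,

$$\ln\mathbb Ee^{\gamma(X-\mu)}\le\frac\mu K(e^{\gamma K}-1-\gamma K)\le\frac{\mu K\gamma^2}{2(1-\gamma K/3)}.$$

Apply Markov's inequality with $1/\gamma=K/3+\sqrt{\mu K/(2\ln(1/\varepsilon))}$. ∎

## 5 Blocking Analysis

We say that $J$ has *stall bound* $(\mu,K)$ if $\mathbb E[Z\cdot\mathbf 1_{J\text{ clean}}]\le\mu$ and, for all $\varepsilon\in(0,1)$,

$$\Pr[J\text{ is clean and }Z\ge\beta_\varepsilon(\mu,K)]\le\varepsilon.$$

The replay is defined whether or not $J$ is clean, so we never condition on that event. Each request that $J$ or a contender issues before $d$ is one step, which does nothing if its resource lies outside $\Theta_i$. By Lemmas 2 and 4, it suffices to bound the sum of the conditional means of $\Delta\Phi$ by $\mu$.

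### 5.1 Unordered and Priority-Order

The results of this subsection hold for every serving order.

**Theorem 1.** *A job running alone with random addressing satisfies (2). With probability at least $1-\varepsilon$,*

$$R\le\frac{\mathcal C+(m-1)\big(\mathcal L+\beta_\varepsilon(\|Q\|_2,L_{\max})\big)}m.$$

*Proof.* Use Lemma 2(b) and take $\theta=(\sum_qp_q^2L_q^2)^{1/2}$. By Lemma 3(a), each of at most $N$ steps has conditional mean at most $\theta$. Since $N\theta=\|Q\|_2$, the job has stall bound $(\|Q\|_2,L_{\max})$. Apply Lemma 1. ∎

With a single lock, (2) coincides with (1).

**Theorem 2.** *Under random addressing, every job of $\tau_i$ has stall bound $(\mu_i^U,L_{\max})$, where*

$$\mu_i^U=\Big(N_i+\sum_{j\ne i}\eta_{i,j}N_j\Big)\sqrt{\sum_{\ell_q\in\Theta_i}\big(\max_jp_{j,q}\big)^2L_q^2}.$$

*Proof.* Repeat the previous argument with weights $p_q=\max_jp_{j,q}$ on $\Theta_i$. The first factor bounds the number of steps. ∎

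The choice of data structure need not be random, as long as the choice of lock within it is.

**Corollary 1.** *Suppose each job of $\tau_j$ makes at most $N_{j,q}$ requests for $\ell_q$ in an arbitrary pattern, as in [1]. Split $\ell_q$ into $k_q$ separately locked parts, and let each request choose a part uniformly and afresh. Then every job of $\tau_i$ has stall bound $(\mu,L_{\max})$ with*

$$\mu=\sum_{\ell_q\in\Theta_i}\Big(N_{i,q}+\sum_{j\ne i}\eta_{i,j}N_{j,q}\Big)\frac{L_q}{\sqrt{k_q}}.$$

*Proof.* The proof of Lemma 2 applies to the time spent spinning on any subset of the locks. Run one replay for each original resource, with weights $1/k_q$ and $\theta=L_q/\sqrt{k_q}$. Each request changes one potential, by at most $L_q/\sqrt{k_q}$ in conditional mean. Apply Lemma 4 to the sum of the potentials. ∎

### 5.2 FIFO-Order

With FIFO locks, each task can keep its own distribution and lengths. Another task then contributes only its *largest* demand, plus a variance term under the root.

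**Theorem 3.** *Under random addressing and FIFO-order, every job of $\tau_i$ has stall bound $(\mu_i^F,mL_{\max})$, where*

$$\mu_i^F=\sum_{j\ne i}\eta_{i,j}\max_{\ell_q\in\Theta_i}Q_{j,q}+\sqrt{V_i},$$

$$V_i=\sum_{\ell_q\in\Theta_i}\Big(Q_{i,q}^2+\bar N_{i,q}\sum_{j\ne i}\eta_{i,j}\bar N_{j,q}(1-p_{j,q})L_{j,q}^2\Big).$$

*Proof.* Use Lemma 2(a) with weights $p_q=p_{i,q}$. Apply Lemma 3(a) to the at most $N_i$ requests of $J$, and Lemma 3(b) to the at most $\eta_{i,j}N_j$ requests of each $\tau_j$. However they interleave, the conditional means sum to at most

$$\sum_{j\ne i}\eta_{i,j}\max_{\ell_q\in\Theta_i}Q_{j,q}+\frac{N_i\theta}2+\frac{V_i}{2N_i\theta}.$$

Take $\theta=\sqrt{V_i}/N_i$. ∎

None of these stall bounds depends on how the processors are partitioned, so a partition can be computed directly.

**Corollary 2.** *Let $\beta_i=\beta_\varepsilon(\mu,K)$ for an applicable stall bound of $\tau_i$ given above. Suppose $D_i>\mathcal L_i+\beta_i$ for all $i$, and the numbers*

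$$m_i=\max\Big\{1,\Big\lceil\frac{\mathcal C_i-\mathcal L_i}{D_i-\mathcal L_i-\beta_i}\Big\rceil\Big\}$$

*sum to at most $m$. With this partition, the probability that any of the system's first $H$ deadlines is missed is at most $H\varepsilon$.*

*Proof.* The earliest missed deadline belongs to a clean job. By Lemma 1, that job has $Z\ge D_i-R_i^0\ge\beta_i$. Take a union bound. ∎

### 5.3 Shuffled Requests

One experiment in [1] fixes the request counts and scatters the requests over the vertices at random. We model this by a job with $N$ request *slots*, all of which are issued. The slots receive a uniformly random arrangement of $N$ labels, of which exactly $N_q$ are $\ell_q$.

**Theorem 4.** *Let such a job run alone, and suppose nothing depends on a label before its slot is issued. For every serving order, with $Q_q=N_qL_q$,*

$$\mathbb ER\le R^0+\Big(1-\frac1m\Big)\Big(\sqrt{\|Q\|_2}+\sqrt{L_{\max}}\Big)^2.$$

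*Proof.* Each issued label is uniform among those remaining, so the list in Lemma 2(b) is a uniformly random arrangement. Cut it into $b\ge2$ consecutive blocks of lengths at most $\lceil N/b\rceil$.

The replay is monotone in its starting state and commutes with adding a constant to all coordinates. At the end of a block, every coordinate is at most $g+L_{\max}$. So the final clock is at most $(b-1)L_{\max}$ plus the sum of the clocks obtained by replaying each block from zero.

Each block is distributed like a prefix of the same length. Within such a prefix, the conditional probability of $\ell_q$ is at most $N_q/(N-N/b)$. Lemma 3(a), with these weights and the optimal $\theta$, gives

$$\mathbb EZ\le\frac b{b-1}\|Q\|_2+(b-1)L_{\max}.$$

Choose $b-1=\lceil\sqrt{\|Q\|_2/L_{\max}}\rceil$ and apply Lemma 1. ∎

### 5.4 Placements Known in Advance

Now fix a DAG whose vertices contain fixed sequences of slots, $N$ in total. Label the slots once, independently with distribution $p$, and let the scheduler, execution times and serving order depend on all labels. The *width* $w$ is the largest number of pairwise incomparable vertices.

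**Theorem 5.** *With probability at least $1-\varepsilon$ over the labels, every execution of this job running alone satisfies*

$$R\le R^0+L_{\max}\max\big\{15\sqrt w\,N\|p\|_2,\ \log_2(1/\varepsilon)\big\}.$$

*Proof.* In setting (b) of Lemma 2, the clock obeys $g_n=\max\{g_{n-1},g_{n^-}+l_n\}$, with the second term omitted if $n^-$ does not exist. Unrolling this recurrence gives positions $i_1<j_1\le i_2<j_2\le\cdots$, where each pair has a common label and contributes at most $L_{\max}$ to the final clock. The odd-numbered pairs share no position.

Call a set of disjoint pairs of slots *admissible* if some order consistent with precedence lists the pairs one after another. Let $P$ be the largest size of an admissible set in which each pair has a common label. Then $Z\le2PL_{\max}$ in every execution.

We count admissible sets of $t$ pairs. There are $\binom N{2t}$ ways to choose their slots. By Dilworth's theorem, the slots of the job can be partitioned into $w$ chains. Cut the ordered pairs into groups of $w$, leaving a smaller last group if necessary.

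A full group takes an initial segment of the remaining chosen slots of each chain. This leaves at most $\binom{3w-1}{w-1}\le(27/4)^w$ choices for its slots. The smaller last group is forced. A group of $j\le w$ pairs can be paired in $(2j-1)!!\le w^j$ ways. Since disjoint pairs have independent labels,

$$\Pr[P\ge t]\le\binom N{2t}\Big(\frac{27w}4\Big)^t\|p\|_2^{2t}\le\Big(\frac xt\Big)^{2t},\qquad x=\frac e4\sqrt{27w}\,N\|p\|_2.$$

Thus $\Pr[P>y]\le4^{-y}$ for $y\ge2x$. Take $y=\max\{2x,\log_4(1/\varepsilon)\}$, note that $e\sqrt{27}<15$, and apply Lemma 1. ∎

The failure probability is paid once. For a good labelling, this is a hard bound on every run.

## 6 Evaluations

We evaluate the bounds analytically, for a job running alone. The lower bounds use FIFO service, which is also a legal behavior of unordered locks and of priority-ordered locks within one task.

### 6.1 Tightness under Random Addressing

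**Theorem 6.** *For every distribution $p$, all lengths $L_q$, every even $N$ and every $m$, the comb with independent labels drawn from $p$ and FIFO locks has $\mathbb ER\ge\|Q\|_2/4$.*

*Proof.* Replay the comb with $K=\infty$. Teeth are uncounted and have full length. Spine requests are counted and have length zero. By induction, each real request is issued no earlier than the current clock $g$, and completes no earlier than the value $e_q$ that it sets. Hence $R\ge\max\{g,\max_qe_q\}\ge\Phi$ at the end.

Put $\alpha_q=p_qL_q$, $\theta=\|\alpha\|_2$ and $\varphi(t)=\sum_qp_q(e_q-t)_+$. The expression minimized in (4) is $t+\theta^{-1}\int_t^\infty\varphi$. Since $\varphi$ is nonincreasing,

$$\Phi=g+\int_g^\infty\min\{1,\varphi(t)/\theta\}\,dt. \tag{6}$$

Consider a tooth and the following spine request. Let $x=(\theta-\varphi(g))_+\le\theta$ before the tooth.

A tooth addressing $\ell_q$ raises $\varphi(t)$ by at least $p_q(g+L_q-t)_+$ for $t\ge g$. By (6), it raises $\Phi$ by at least

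$$\frac1\theta\int_0^{L_q}\min\{x,p_qu\}\,du=\frac{\alpha_q^2-(\alpha_q-x)_+^2}{2\theta p_q}.$$

Its expected contribution is therefore at least $\big(\theta^2-\sum_q(\alpha_q-x)_+^2\big)/(2\theta)$.

A spine request for $\ell_q$ moves the clock to $\max\{g,e_q\}$ and leaves $\varphi$ unchanged beyond that point. It raises $\Phi$ by the integral of $(1-\varphi/\theta)_+$ over the interval passed. The clock passes a point $t>g$ with probability $\sum_{q:e_q>t}p_q=-\varphi'(t)$. The expected contribution is thus

$$\int_0^{\varphi(g)}(1-y/\theta)_+\,dy\ge\frac{\theta^2-x^2}{2\theta},$$

because the tooth did not lower $\varphi(g)$.

Finally, $x^2+\sum_q(\alpha_q-x)_+^2\le\theta^2$. This is clear if no $\alpha_q$ exceeds $x$. Otherwise, use $x^2+(\alpha_q-x)^2\le\alpha_q^2$ for one such $q$, and $(\alpha_u-x)_+\le\alpha_u$ for the rest.

Each of the $N/2$ pairs of steps therefore contributes at least $\theta/2$ in expectation. So $\mathbb ER\ge N\theta/4=\|Q\|_2/4$. ∎

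For the comb, $R^0\le L_{\max}+\delta+NL_{\max}/(2m)$. This is negligible beside $\|Q\|_2$ as $N$ and $m$ grow, so the blocking term in (2) is optimal within a factor of four.

Take $k$ equally likely locks of maximum length $L$, so that $\|Q\|_2=NL/\sqrt k$. To keep the expected delay beyond Graham's bound at $O(NL/m)$ for all lone jobs, **$\Theta(m^2)$ locks are necessary and sufficient**. The table evaluates the terms for $N=10^4$ and $L=1$, rounding upper bounds up and lower bounds down.

| $k$ | Sum in (1) | Theorem 1, $\varepsilon=10^{-9}$ | Theorem 1, mean | Theorem 6 |
|---|---|---|---|---|
| 16 | 10000 | 2829 | 2500 | 625 |
| 256 | 10000 | 793 | 625 | 156 |
| 4096 | 10000 | 244 | 157 | 39 |

### 6.2 Tightness for Placements Known in Advance

**Theorem 7.** *In the setting of Section 5.4, take $k$ equally likely FIFO locks of maximum length $L$, with $2\le w\le k$ and $m\ge w$. There are DAGs of width $w$ with arbitrarily large $N$ whose worst-case response time $R^*$ satisfies*

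$$\mathbb ER^*\ge\mathcal L+\tfrac18\sqrt{w-1}\,\frac{NL}{\sqrt k}.$$

*Proof.* Put $v=w-1$ and $c=\lceil\sqrt{k/v}\rceil\le2\sqrt{k/v}$. The DAG is a series of blocks, each with $w$ parallel vertices. The *main* vertex makes $vc$ accesses of length zero and then executes for $(v+c)L$. Each of the $v$ *side* vertices executes for at most $vL$ and then makes $c$ accesses of length at most $L$. A block has $2vc$ slots and contributes $(v+c)L$ to $\mathcal L$.

Just before the main vertex requests $\ell_q$, take every side vertex that is still in its initial computation and has a slot labelled $\ell_q$. It ends that computation, advances in zero time to its first such slot, and requests $\ell_q$ for the full length $L$. All other accesses take zero time. The main vertex waits at most $vL$ in total, so the side vertices can delay for as long as this requires.

The block is prolonged by $L$ for each side vertex that shares a label with the main vertex. For one side vertex, the number $Y$ of matching pairs of slots is a sum of pairwise independent indicators with mean $\nu=vc^2/k\ge1$. Hence $\Pr[Y>0]\ge\nu^2/(\nu^2+\nu)\ge1/2$.

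The expected excess is at least $vL/2$ per block. Over all blocks it is at least $NL/(4c)\ge\frac18NL\sqrt{v/k}$. ∎

Since $R^0\to\mathcal L$ as $m$ grows, the factor $\sqrt w$ in Theorem 5 has the right order. In particular, Theorem 1 fails if labels can be foreseen.

## 7 Related Work

The task model, the key path and bound (1) come from [1], which builds on [2]. Later analyses use finer structural information [5] or execute requests remotely [6]. For sequential tasks, spin lock blocking has been bounded by integer programming [7] and by exploring schedules [8]. These are worst-case analyses and do not exploit a random choice of lock.

The square root is a birthday effect, and such effects are well known. With equal lengths, uniform probabilities and all requests counted, the replay is Hellerman's model of interleaved memory [9]. Knuth and Rao [10] showed that its bandwidth is asymptotic to $\sqrt{\pi k/2}$. The scale $1/\|p\|_2$ governs the birthday problem with unequal probabilities [11]. It also appears in the analysis of lock-free algorithms under a stochastic scheduler by Alistarh, Sauerwald and Vojnović [12]. Zilles and Rajwar [13] observed birthday conflicts in the ownership tables of transactional memory. The counting in Theorem 5 follows the first-moment method used for common subsequences of random strings [14].

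We know of no earlier reduction from adversarial DAG executions to the replay. Nor do we know of an earlier two-sided root-sum-square estimate that allows unequal probabilities and unequal holding times together. With unequal holding times, a collision no longer clears all the other locks, so the usual renewal argument does not apply. Identity (5) takes its place.

## 8 Conclusions

For a job running alone with randomly addressed spin locks, the demands on different locks combine as a Euclidean norm. The bound holds for every graph, work-conserving scheduler and serving order, and its blocking term is optimal within a factor of four. The same potential gives deadline-miss guarantees for federated task sets.

We have not shown that the inter-task bounds are tight. Our lower bounds also use accesses much shorter than their declared maximum, as the model of [1] permits. Better bounds may hold when minimum access lengths are known.
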